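\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The Running Time of Semialgebraic Constraint Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt explained constraint propagation as chaotic iteration of monotonic and inflationary functions. We determine how long such an iteration runs when the functions are semialgebraic maps on a product of real intervals. This covers interval propagation for arbitrary polynomial constraints in exact arithmetic. Neither continuity nor contraction is assumed.

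Termination is decidable, and the limit is a semialgebraic function of the data. If a fixed system of this kind depends semialgebraically on one real parameter $s$, then for large $s$ the number of steps of every schedule with bounded delay is either infinite or
\[
\Theta\bigl(s^{a_0}(\log s)^{a_1}(\log\log s)^{a_2}\cdots\bigr).
\]
The product is finite, and the exponents are rational and can be computed from the system. Logarithms of every depth occur. The same form of bound holds, on residue classes of $s$, for functions definable in Presburger arithmetic, such as bounds propagation for linear integer constraints.

\medskip\noindent
{\em Keywords:} chaotic iteration, slow convergence, termination, semialgebraic sets.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Apt \cite{Apt} showed that many constraint propagation algorithms apply finitely many monotonic and inflationary functions in some fair order. The limit does not depend on that order. For his queue-based algorithms, neither does termination. His results do not tell us whether a given propagation terminates, or how long it takes.

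For numerical constraints these two questions are a long-standing difficulty, known as {\em slow convergence} \cite{Dav,LGR,BKNV}. Bounds propagation needs about $s$ steps to refute $x<y,\ y<x$ over $[0..s]$. It needs about $\sqrt s$ steps to refute
\[
y\ge x^2+\tfrac14+\tfrac1s,\qquad x\ge y
\]
over the real interval $[0,1]$, and without the term $1/s$ it never stops. Such estimates are usually found one example at a time. A general method may seem unlikely, since even piecewise affine maps of the plane can simulate Turing machines \cite{KCG}.

We show that the two properties singled out by Apt make a general method possible. Fix monotonic and inflationary semialgebraic functions of $d$ real coordinates. Let them depend semialgebraically on a parameter $s$, such as the size of a domain, a coefficient, or the inverse of the required accuracy. Our main result, the Running Time Theorem \ref{thm:main}, says that for large $s$ the number of rounds is either infinite or within a constant factor of
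\[
s^{a_0}(\log s)^{a_1}\cdots(\log_{(r)}s)^{a_r},\qquad r=\max(d,2),
\]
where $\log_{(r)}$ is the $r$-fold logarithm. An algorithm decides which case holds and finds the rational exponents. Running times such as $\sqrt{\log s}$, $\log s/\log\log s$ and $s\log\log\log s$ do occur. Running times such as $2^s$, $s^{\sqrt2}$, $e^{\sqrt{\log s}}$ and $\log^*s$ do not.

The proof has three stages. In Section \ref{sec:chains} we eliminate the iteration: up to a constant factor, the running time is the number of points needed to pierce a certain family of unions of intervals. In Section \ref{sec:trans} we replace a semialgebraic family of this kind by finitely many rational polyhedra, again losing only a constant factor. In Section \ref{sec:poly} we solve the resulting problem on polyhedra by a recursion that produces the successive logarithms. Section \ref{sec:cp} draws the conclusions for constraint propagation, and Section \ref{sec:concl} discusses earlier work.

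\subsection{Preliminaries}

\begin{definition}
A {\em system} consists of
\begin{itemize}
\item a product $D=D_1\times\cdots\times D_d$ of subsets of $\R$, ordered componentwise, with a least element $\bot$;
\item functions $f_1,\ldots,f_k$ on $D$ that are {\em inflationary} ($x\le f_i(x)$) and {\em monotonic} ($x\le y$ implies $f_i(x)\le f_i(y)$);
\item an upward closed set $G\subseteq D$, the {\em goal}.
\end{itemize}
Let $f(x)$ be the componentwise maximum of $f_1(x),\ldots,f_k(x)$, and let $x^n:=f^n(\bot)$. The {\em running time} $T$ is the least $n$ with $x^n\in G$, or $\infty$ if there is none. \qed
\end{definition}

The {\em termination goal} consists of the points that lie above some common fixed point of the $f_i$. Each $x^n$ lies below every common fixed point. So for this goal $T$ is the first $n$ for which $x^n$ is a common fixed point.

An {\em iteration} is a sequence $\bot=z^0,z^1,\ldots$ in which each element results from the previous one by applying some $f_i$. It has {\em delay} $\Delta$ if, for all $n$ and $i$, either $f_i(z^n)=z^n$ or $f_i$ is applied in one of the next $\Delta$ steps.

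\begin{note}[Schedules]\label{note:sched}
Every iteration needs at least $T$ steps to enter $G$. An iteration with delay $\Delta$ needs at most $\Delta T$ steps.
\end{note}
\begin{proof}
By induction $z^n\le x^n$. With delay $\Delta$ we have $f(z^n)\le z^{n+\Delta}$, and hence $x^n\le z^{\Delta n}$.
\end{proof}

Round robin has delay $k$. So does the queue algorithm {\tt CIQ} of \cite{Apt}, provided that a function already in the queue is not enqueued again. Indeed, its loop invariant says that the functions outside the queue fix the current value. For the termination goal this algorithm therefore performs between $T$ and $k(T+1)$ loop iterations.

A family of systems with a parameter vector $p$ is {\em semialgebraic} if the sets $D_i$ and $G$ and the graphs of the $f_i$ are given, jointly with $p$, by first-order formulas over $(\R,+,\cdot,<)$ with rational coefficients. It is a {\em Presburger family} if $p$ is integral, $D_i\subseteq\Z$, and the formulas are over $(\Z,+,<,0,1)$. In semialgebraic families we allow the coordinates $\pm\infty$, by identifying $[-\infty,\infty]$ with $[-1,1]$ through $x\mapsto x/(1+|x|)$.

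We use the basic facts on semialgebraic sets over real closed fields \cite{BCR}: effective quantifier elimination and transfer, semialgebraic choice, piecewise continuous differentiability of functions of one variable, and the mean value theorem.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on the parameters, and $A\asymp B$ if $A\lesssim B\lesssim A$. When there is a single parameter, $s$ or $L$, such statements refer to all its sufficiently large values. A {\em logarithmic monomial of depth at most $r$} is a function $s^{a_0}(\log s)^{a_1}\cdots(\log_{(r)}s)^{a_r}$ with rational exponents. These functions are linearly ordered by growth, so a finite sum of them is $\asymp$ one of its terms.

\section{Chaotic Iterations on Products of Chains}\label{sec:chains}

\subsection{Termination}

Without continuity the limit of $x^0,x^1,\ldots$ need not be a fixed point. Nevertheless it has a first-order description.

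\begin{theorem}[Termination]\label{thm:term}
For a semialgebraic or Presburger family one can compute formulas, in the same language, that define the set of $p$ with $T<\infty$ and the limit $\sup_n x^n$ as a function of $p$.
\end{theorem}
\begin{proof}
Call a product $H_1\times\cdots\times H_d$ a {\em corner} if each $H_i$ has one of the forms $D_i$, $\{t\in D_i\mid t<b_i\}$ or $\{t\in D_i\mid t\le b_i\}$. Let
\[
H:=\{x\in D\mid x\le x^n\text{ for some }n\}.
\]
Since the sequence $x^n$ increases, $H$ is a corner. By monotonicity $f(H)\subseteq H$. Any corner that contains $\bot$ and is mapped into itself by $f$ contains every $x^n$, and hence $H$. So $H$ is the intersection of all such corners, which is a first-order definition. Finally, the limit is $\sup H$, and $T<\infty$ iff $H$ meets $G$.
\end{proof}

\subsection{Transversals}

\begin{definition}
A {\em step} is a pair $(a,b)$ of points of $\R^d$ with $a\le b$. Its {\em support} is $\{i\mid a_i<b_i\}$. A number {\em pierces} the step if it lies in $[a_i,b_i]$ for some $i$ in the support.

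A {\em transversal} of a set $\cS$ of steps is a finite set $Z\subseteq\R$ such that every step in $\cS$ is pierced by an element of $Z$. We denote by $\tau(\cS)$ the least size of a transversal, or $\infty$ if there is none. \qed
\end{definition}

\begin{theorem}[Transversal]\label{thm:trans}
Given a system, let $\cS:=\{(x,f(x))\mid x\in D\setminus G\}$. Then
\[
T/(2d)\le\tau(\cS)\le d\,T .
\]
\end{theorem}
\begin{proof}
The steps $(x^n,x^{n+1})$ with $n<T$ belong to $\cS$. For each $i$, a number lies in at most two intervals $[x^n_i,x^{n+1}_i]$ of positive length. So it pierces these steps for at most $2d$ values of $n$. This proves the first inequality.

For the second, let $T$ be finite and let $Z$ consist of the coordinates of $x^1,\ldots,x^T$. Take $x\notin G$. Then $x^0\le x$, and $x^T\not\le x$ because $G$ is upward closed. So for some $n<T$ we have $x^n\le x$, while $x^{n+1}_i>x_i$ for some $i$. Monotonicity gives $x_i<x_i^{n+1}\le f(x)_i$. Hence $x^{n+1}_i$ pierces $(x,f(x))$.
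\end{proof}

The definition of $\cS$ involves only one application of $f$. So $\cS$ is semialgebraic whenever the system is.

\section{Transversals of Semialgebraic Families}\label{sec:trans}

In this section $\cS_p$ is an arbitrary semialgebraic family of sets of steps.

\subsection{Orders of Magnitude}

Let $M$ be a non-archimedean real closed field. An element is {\em finite} if its absolute value is below some integer, and {\em infinite} otherwise. Call positive elements $a,b$ equivalent if $a/b$ and $b/a$ are finite, and write $\lg a$ for the class of $a$. The classes form a divisible ordered group $\Gamma(M)$, in which $\lg ab=\lg a+\lg b$, and $\lg a>0$ iff $a$ is infinite. We apply $\lg$ and $\log$ to vectors componentwise.

We need three known facts.
\begin{description}
\item[(V1)] If $Y\subseteq M_{>0}^n$ is semialgebraic, then $\lg Y$ is a finite union of nonempty {\em cells} $\{\gamma\mid A\gamma=\alpha,\ B\gamma>\beta\}$. Here $A,B$ are integer matrices and $\alpha,\beta$ are vectors over $\Gamma(M)$ \cite{vdD,AGS}.
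\item[(V2)] An extension of non-archimedean real closed fields remains elementary when a predicate for the finite elements is added \cite{CD}.
\item[(V3)] Every real closed field embeds in a non-archimedean real closed field $M$ with the following property. If $x\notin M$ lies in a real closed extension of $M$, then $\lg|x-c|\notin\Gamma(M)$ for some $c\in M$.
\end{description}
In (V3) one takes a field of Hahn series with real coefficients; see \cite[Chapter 3]{ADH}. If every $\lg|x-c|$ were in $\Gamma(M)$, spherical completeness would give a $c$ that minimizes it, and adding one more term to $c$ would lower it.

For positive vectors put $\rho(q,q'):=\max_i\max(q_i/q'_i,\,q'_i/q_i)$ and $\rho(q,Y):=\inf_{q'\in Y}\rho(q,q')$. For an integer vector $h$ write $qt^h$ for the vector with components $q_it^{h_i}$.

\begin{note}\label{note:bdd}
A semialgebraic function over $M$ that takes only finite values is bounded by an integer.
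\end{note}
\begin{proof}
Its absolute value has a supremum in $M\cup\{\infty\}$. If this supremum were not finite, some value would be infinite.
\end{proof}

The next lemma is a bounded-distance form of the theorem on logarithmic limit sets \cite{Ale,AGS}. Polyhedra are closed, and polytopes are bounded polyhedra.

\begin{lemma}[Logarithms]\label{lem:log}
Let $Y_s\subseteq\R_{>0}^n$ be a semialgebraic family with one parameter. One can compute a finite union $P$ of rational polyhedra such that, for large $s$, each of the sets $\log Y_s$ and $(\log s)P$ lies within a bounded distance of the other.
\end{lemma}
\begin{proof}
Let $M$ be the real closure of $\Q(s)$ with $s$ positive and infinite. A first-order statement about $s$ holds in $M$ iff it holds for all large real $s$. We have $\Gamma(M)=\Q$ with $\lg s=1$. Let $Y$ be the set $Y_s$ interpreted in $M$.

For each cell $E$ of $\lg Y$ given by (V1), let $P_E:=\{\gamma\in\R^n\mid A\gamma=\alpha,\ B\gamma\ge\beta\}$. Let $Q_E$ be the set of positive vectors defined by the corresponding monomial conditions $q^A=s^\alpha$, $q^B\ge s^\beta$. For real $s>1$ we have $\log Q_E=(\log s)P_E$. We claim that $P:=\bigcup_EP_E$ is as required. By Note \ref{note:bdd} it suffices to show, in $M$, that $\rho(y,\bigcup_EQ_E)$ is finite for $y\in Y$ and that $\rho(q,Y)$ is finite for $q\in Q_E$.

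For the first statement use the point $s^{\lg y}$. For the second, choose $\gamma\in E$ and an integer vector $h$ that is a positive multiple of $\gamma-\lg q$. For all positive infinite $t$ below some infinite $t_0$ we have $\lg(qt^h)\in E$, so $\rho(qt^h,Y)$ is finite. Thus the semialgebraic set $\{t\ge1\mid\rho(qt^h,Y)\le t\}$ contains all these $t$. It is a finite union of intervals, and no element of $M$ separates the finite from the infinite elements. So it contains a finite $t$, which makes $\rho(q,Y)$ finite.

To compute $P$, enumerate the candidates for $P$ together with integer bounds on $\rho$, and test them by quantifier elimination.
\end{proof}

\subsection{Mobile Steps}

Orders of magnitude alone do not determine $\tau$. Many short intervals at distance about $1$ from the origin may have a common point, or they may be spread out. We now show that, after choosing boundedly many origins, only the second situation has to be considered.

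Let $(a,b)$ be a step with support $J\ne\emptyset$, and let $c\in\R^J$ satisfy $c_i\notin[a_i,b_i]$ for $i\in J$. The {\em profile} of the step at $c$ is the positive vector $(y_i,\ell_i)_{i\in J}$, where $y_i$ is the distance from $c_i$ to $[a_i,b_i]$ and $\ell_i:=b_i-a_i$. Let $Y(J,c)$ be the set of all profiles at $c$ of steps in $\cS_p$ with support $J$.

\begin{definition}
A step with profile $q=(y,\ell)$ at $c$ is {\em $(c,m)$-mobile} if there is a map $\theta\mapsto q(\theta)=(y(\theta),\ell(\theta))$ from $[0,1]$ to $Y(J,c)$ such that
\begin{itemize}
\item its graph is defined by sign conditions on at most $m$ polynomials of degree at most $m$, with arbitrary coefficients;
\item $\rho(q(\theta),q)\le m$ for all $\theta$;
\item $|y_i(\theta)-y_i(\theta')|\ge|\theta-\theta'|\,y_i/m$ for all $i\in J$ and all $\theta,\theta'$. \qed
\end{itemize}
\end{definition}

The first condition serves only to make mobility a first-order property for each $m$. Note that mobility is preserved when $m$ increases.

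\begin{lemma}[Mobility]\label{lem:mob}
One can compute an integer $m$ with the following property. For every $p$ there is a set $C$ of at most $m$ numbers such that each step in $\cS_p$ with support $J\neq\emptyset$ is pierced by an element of $C$ or is $(c,m)$-mobile for some $c\in C^J$.
\end{lemma}
\begin{proof}
For each $m$ the property is decidable, so it suffices to show that some $m$ has it. Suppose that none does. By compactness there are a real closed field $M$ and a parameter $p$ over $M$ for which the property fails for every $m$. By transfer we may take $M$ as in (V3). Applying compactness again, we obtain a real closed extension $M^*$ and a step $(a,b)$ of $\cS_p$ over $M^*$, with support $J\ne\emptyset$, such that
\begin{itemize}
\item no element of $M$ pierces $(a,b)$, and
\item $(a,b)$ is not $(c,m)$-mobile for any $c\in M^J$ and any integer $m$.
\end{itemize}

{\em Choice of $c$.} For $i\in J$ we have $a_i\notin M$, so there is $c_i\in M$ with $\lg|a_i-c_i|\notin\Gamma(M)$. Let $q=(y,\ell)$ be the profile of $(a,b)$ at $c$. We claim that
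\begin{equation}\label{eq:new}
\lg y_i\notin\Gamma(M)\quad\text{for all }i\in J.
\end{equation}
This is clear if $c_i<a_i$. Suppose that $c_i>b_i$ and $\lg y_i\in\Gamma(M)$. Then $\lg y_i<\lg(c_i-a_i)$. Choose $w\in M$ with $w>y_i$ and $\lg w=\lg y_i$. Then $c_i-w$ lies in $M$ and in $[a_i,b_i]$, which is impossible.

{\em Choice of a direction.} The set $Y:=Y(J,c)$ is defined over $M$. By (V2), the decomposition of $\lg Y$ into cells over $M$ remains valid over $M^*$. Let $E=\{\gamma\mid A\gamma=\alpha,\ B\gamma>\beta\}$ be a cell that contains $\lg q$. The entries of $\alpha$ lie in $\Gamma(M)$. So by (\ref{eq:new}) no unit vector belonging to a coordinate $y_i$ is in the row space of $A$. Hence there is an integer vector $h$ with $Ah=0$ whose component $h_i$ at the coordinate $y_i$ is nonzero for every $i\in J$.

{\em Construction of the map.} We now work in $M^*$. The inequalities defining $E$ are strict. So there is an infinite $t_0$ such that $\lg(qt^h)\in E$ for all $t\in[1,t_0]$. For these $t$ the value $\rho(qt^h,Y)$ is finite. By Note \ref{note:bdd} and semialgebraic choice there are an integer $m_1$ and a semialgebraic map $t\mapsto q(t)=(y(t),\ell(t))\in Y$ with
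\begin{equation}\label{eq:track}
\rho(q(t),qt^h)\le m_1\quad\text{for }t\in[1,t_0].
\end{equation}

Cut $[1,t_0]$ at finitely many points so that, on each open piece, every $y_i(t)$ is continuously differentiable and $|t\,y_i'(t)|-y_i(t)/2$ has a constant sign. Some piece $(t_1,t_2)$ has $t_1$ finite and $t_2$ infinite.

Suppose that $|t\,y'_i(t)|\le y_i(t)/2$ on this piece. Then $y_i(t)^2/t$ is nonincreasing and $t\,y_i(t)^2$ is nondecreasing. So between $t$ and $t'>t$ the value $y_i$ changes by a factor of at most $\sqrt{t'/t}$. For infinite $t'/t$ this contradicts (\ref{eq:track}), as $|h_i|\ge1$.

Hence $|y_i'(t)|\ge y_i(t)/(2t)$ on $(t_1,t_2)$ for all $i\in J$. Since $t_1$ is finite, (\ref{eq:track}) and the mean value theorem show that $\theta\mapsto q(t_1+1+\theta)$ witnesses $(c,m)$-mobility for some integer $m$. This is a contradiction.
\end{proof}

\subsection{Covers}

For mobile steps it matters only how many points of a transversal lie at each order of magnitude. The following definition records this information.

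\begin{definition}
A {\em request} with index set $J$ is a real vector $(u_i,v_i,\mu_i)_{i\in J}$ with $u_i\le v_i$. The {\em range} of the index $i$ is the set of integers $j$ with $\fl{u_i}\le j\le\fl{v_i}$.

Let $N:J\times\Z\to[0,\infty)$ have finite support. Its {\em mass} is the sum of its values. The index $i$ {\em serves} the request if $N(i,j)\ge e^{\mu_i}$ for some $j$ in its range. We call $N$ a {\em cover} of a set $X$ of requests if each request in $X$ is served by some index. We denote by $W(X)$ the infimum of the masses of the covers of $X$, or $\infty$ if there is no cover. \qed
\end{definition}

\begin{note}\label{note:W}\mbox{}
\begin{enumerate}
\item[(i)] $W(X\cup X')\asymp W(X)+W(X')$.
\item[(ii)] If $X'$ lies within a bounded distance of $X$, then $W(X')\lesssim W(X)$.
\item[(iii)] For a fixed $i$, adding one real number to $u_i$ and $v_i$ in all requests changes $W$ by a bounded factor.
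\item[(iv)] Adding $\alpha$ to every $\mu_i$ in all requests multiplies $W$ by $e^\alpha$.
\end{enumerate}
\end{note}
\begin{proof}
Items (i) and (iv) are immediate. If the distance in (ii) is at most $r$ in every coordinate, replace $N(i,j)$ by $e^r\sum_{|j'-j|\le r+1}N(i,j')$. Item (iii) is clear for integer shifts and follows from (ii) in general.
\end{proof}

With a profile $(y,\ell)$ we associate the request
\begin{equation}\label{eq:req}
u_i:=\log y_i,\qquad v_i:=\log\max(y_i,\ell_i),\qquad \mu_i:=\log\max(y_i/\ell_i,1).
\end{equation}
Given $m$ and $C$ as in the Mobility Lemma \ref{lem:mob}, a nonempty $J$ and $c\in C^J$, let $X(J,c)$ be the set of requests of the $(c,m)$-mobile steps in $\cS_p$ with support $J$.

\begin{lemma}[Cover]\label{lem:cover}
If no step in $\cS_p$ has empty support, then, uniformly in $p$ and $C$,
\[
1+\tau(\cS_p)\asymp1+\sum_{J,c}W(X(J,c)).
\]
\end{lemma}
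\begin{proof}
Let $N$ be a cover of $X(J,c)$. For each $(i,j)$ with $N(i,j)\ge1$ take the points $c_i\pm r$, where $r$ runs through the multiples of $e^j/N(i,j)$ in $[0,4e^j]$. These are at most $10N(i,j)$ points. Suppose that $i$ serves the request of a step by means of $j$. Then $N(i,j)\ge1$, and
\[
y_i<e^{j+1},\qquad \ell_i\ge\max(y_i,\ell_i)/N(i,j)\ge e^j/N(i,j).
\]
So one of the chosen $r$ lies in $[y_i,y_i+\ell_i]$, and one of the points $c_i\pm r$ pierces the step. Doing this for all $J,c$ and adding $C$ yields a transversal.

Conversely, let $Z$ be a transversal. Fix $J,c$, put $m':=\log2m$, and define
\[
N(i,j):=dm^2\cdot\bigl|\{\zeta\in Z\mid \zeta\ne c_i,\ \bigl|\log|\zeta-c_i|-j\bigr|\le m'+1\}\bigr|.
\]
The mass of $N$ is $\lesssim|Z|$. To see that $N$ is a cover, take a mobile step with profile $(y,\ell)$ and its map $q(\theta)$. Each $q(\theta)$ is the profile of a step in $\cS_p$. So $[0,1]$ is the union, over $i\in J$ and $\zeta\in Z$, of the sets
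\[
\{\theta\mid y_i(\theta)\le|\zeta-c_i|\le y_i(\theta)+\ell_i(\theta)\}.
\]
On such a set $y_i(\theta)$ varies by at most $m\ell_i$. Its diameter is therefore at most $\min(1,m^2\ell_i/y_i)\le m^2e^{-\mu_i}$. Hence for some $i$ at least $e^{\mu_i}/(dm^2)$ points $\zeta$ give nonempty sets. All these points satisfy
\[
u_i-m'\le\log|\zeta-c_i|\le v_i+m'.
\]
If $\mu_i>0$, then $u_i=v_i$ and all of them are counted in $N(i,\fl{u_i})$. If $\mu_i=0$, then any one of them is counted in $N(i,j)$ for some $j$ in the range of $i$. In both cases $i$ serves the request.
\end{proof}

\section{Covers of Polyhedra}\label{sec:poly}

We now determine $W(LP)$ for a fixed nonempty rational polyhedron $P$ of requests and large $L$. Throughout, $L=\log s$. We regard $u_i,v_i,\mu_i$ as functions on $P$.

Call an index {\em slow} if $u_i=v_i$ on $P$, and {\em fast} if $\mu_i=0$ on $P$. Call $P$ {\em regular} if every index is slow or fast and all $\mu_i$ are nonnegative on $P$. By Note \ref{note:W}(i) we may always cut $P$ into finitely many polyhedra and treat them separately.

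\subsection{The Neighbourhood of a Face}

The expensive requests will lie near one face of $P$. The next lemma lets us move along that face while keeping a given displacement from it.

\begin{lemma}[Lifting]\label{lem:lift}
Let $P$ be a rational polytope of requests. Let $\delta\ge0$ be a rational affine function on $P$ with a nonempty zero set $\Phi$. Let $\pi$ be a rational affine map that vanishes on $\Phi$ and has $\delta$ among its components. Let $K$ be the cone generated by $\pi(P)$, and let $K_R$ be its part where the $\delta$-component is at most $R$.

Then $K_1$ is a rational polytope and $K_R=RK_1$. Moreover, there are constants $\varepsilon,\kappa>0$ such that, for $R\le\varepsilon L$ and $z\in K_R$, there is a random point $q\in P$ with $L\pi(q)=z$ and the following properties.
\begin{enumerate}
\item[(a)] If $u_i$ is not constant on $\Phi$, then $\fl{Lu_i(q)}$ takes each value with probability at most $\kappa/L$.
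\item[(b)] If $\mu_i\ge0$ on $P$ and $\mu_i$ does not vanish identically on $\Phi$, then $\mu_i(q)\ge\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ run through the vertices of $P$ outside the face $\Phi$. Then $K_1$ is the convex hull of $0$ and the points $\pi(w)/\delta(w)$. Write $z=\sum t_w\pi(w)$ with $t_w\ge0$. Since $\sum t_w\delta(w)\le R$, we have $\sum t_w\le L/2$ if $\varepsilon$ is small.

Fix a compact segment, possibly a point, in the relative interior of $\Phi$. Choose it so that each $u_i$ that is not constant on $\Phi$ is not constant on the segment. Every $\mu_i$ as in (b) has a positive minimum there. Pick $\varphi$ uniformly from the segment and put
\[
q:=\Bigl(1-\sum t_w/L\Bigr)\varphi+\sum(t_w/L)\,w .
\]
Then $q\in P$ and $L\pi(q)=z$. The coefficient of $\varphi$ is at least $1/2$, which gives (a) and (b).
\end{proof}

\subsection{Slow Indices}

In the next lemma the $\mu_i$ may have any sign.

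\begin{lemma}[Slow Indices]\label{lem:slow}
Let $P$ be a nonempty rational polytope with $n\ge1$ indices, all of them slow. Suppose that at most $r$ of the functions $u_i$ are not constant on $P$. Then $W(LP)$ is $\asymp$ a computable logarithmic monomial in $s$ of depth at most $r$.
\end{lemma}
\begin{proof}
We use induction on $r$. Let $\alpha:=\max_P\min_i\mu_i$, a rational number. Only $O(L)$ integers occur in the ranges of the requests in $LP$. Call them {\em relevant}. A maximizing point gives the lower bound in
\begin{equation}\label{eq:rough}
e^{\alpha L}\le W(LP)\lesssim Le^{\alpha L},
\end{equation}
and putting the value $e^{\alpha L}$ on all relevant integers gives the upper bound.

Cut $P$ so that each $\mu_i-\alpha$ is nonnegative or nonpositive on each piece. By (\ref{eq:rough}) we may discard the pieces with a smaller value of $\max\min_i\mu_i$. So let $P$ be a remaining piece. By Note \ref{note:W}(iv) we may extract the factor $s^\alpha$ and assume that $\alpha=0$.

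Let $J^-$ be the set of indices with $\mu_i\le0$ on $P$. It is nonempty, since otherwise all $\mu_i$ would be positive in the relative interior of $P$. Put $\delta:=-\sum_{i\in J^-}\mu_i$. Its zero set $\Phi$ is nonempty because $\alpha=0$. Note that
\begin{equation}\label{eq:drop}
\text{each $q\in P$ has an index $i\in J^-$ with }\mu_i(q)\le-\delta(q)/n .
\end{equation}

Let $J^0\supseteq J^-$ be the set of indices with $\mu_i=0$ on $\Phi$. Split it into the set $J^c$ of indices for which $u_i$ is constant on $\Phi$, and the rest, $J^m$. By Note \ref{note:W}(iii) we may assume that $u_i=0$ on $\Phi$ for $i\in J^c$. Apply the Lifting Lemma \ref{lem:lift} with
\[
\pi:=\bigl(\delta,\ (\mu_i)_{i\in J^0},\ (u_i)_{i\in J^c}\bigr).
\]

{\em Case 1: $J^m=\emptyset$.} This includes the case $r=0$. Since $K_1$ is bounded, $|u_i|\lesssim\delta$ on $P$ for $i\in J^0$. By (\ref{eq:drop}) there is a constant $\eta>0$ such that each $q$ has an index with $\mu_i(q)\le-\eta|u_i(q)|$. So $N(i,j):=e^{-\eta(|j|-1)}$, for relevant $j$, is a cover of bounded mass. Thus $W(LP)\asymp1$.

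{\em Case 2: $J^m\ne\emptyset$.} Define a rational polytope $P'$ with index set $J^0$ as follows. A point of $K_n$ with components $u_i,\mu_i$ gives the request that has
\[
(u_i,u_i,\mu_i)\text{ at }i\in J^c,\qquad(0,0,1+\mu_i)\text{ at }i\in J^m .
\]
Thus the requests in $(\log L)P'$ come from the points of $K_{n\log L}$. At most $r-1$ of the $u_i$ are not constant on $P'$. So the induction hypothesis finishes the proof once we show that
\begin{equation}\label{eq:rec}
W(LP)\asymp W((\log L)P').
\end{equation}

Let $N'$ be a cover of $(\log L)P'$. Its mass $\omega$ is at least $1$, because $0\in K_n$. Put $N(i,j):=N'(i,j)$ for $i\in J^c$, and $N(i,j):=N'(i,0)/L$ for $i\in J^m$ and relevant $j$. Then add $1/L$ for all $i$ and all relevant $j$. The mass of $N$ is $\lesssim\omega$. Let $q\in P$. If $L\delta(q)>n\log L$, then by (\ref{eq:drop}) the added values serve $Lq$. Otherwise $L\pi(q)\in K_{n\log L}$, and an index that serves the corresponding request under $N'$ serves $Lq$ under $N$.

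Conversely, let $N$ be a cover of $LP$ of mass $\omega\le2W(LP)\lesssim L$. Put $N'(i,j):=N(i,j)$ for $i\in J^c$ and $N'(i,0):=\kappa n\omega$ for $i\in J^m$. Take $z\in K_{n\log L}$ and the random point $q$ of the Lifting Lemma. For large $L$ we have $e^{\varepsilon L}>\omega$, so by (b) no index outside $J^0$ serves $Lq$. If an index in $J^c$ serves $Lq$, then it serves the request that comes from $z$.

Otherwise some $i\in J^m$ serves $Lq$ with probability at least $1/n$. The value $L\mu_i(q)$ is a component of $z$, so it is not random. By (a), at least $L/(\kappa n)$ integers $j$ satisfy $N(i,j)\ge e^{L\mu_i(q)}$. Hence $N'(i,0)\ge Le^{L\mu_i(q)}$, and $i$ serves the request that comes from $z$. This proves (\ref{eq:rec}).
\end{proof}

\subsection{Fast Indices}

\begin{lemma}[Polytopes]\label{lem:mixed}
Let $P$ be a nonempty regular rational polytope with $n\ge1$ indices. Then $W(LP)$ is $\asymp$ a computable logarithmic monomial in $s$ of depth at most $\max(n,2)$.
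\end{lemma}
\begin{proof}
We use induction on $n$. By Lemma \ref{lem:slow} we may assume that some index is fast. After cutting $P$ we may assume that the index $1$ is fast and that $\delta:=v_1-u_1\ge v_i-u_i$ on $P$ for all $i$. Since all $\mu_i\ge0$ and $\mu_1=0$, we have $1\le W(LP)\lesssim L$.

If $\delta$ has no zero, the ranges of the index $1$ have length $\gtrsim L$, and $W(LP)\asymp1$. So assume that the zero set $\Phi$ is nonempty. Let $J^c$ be the set of indices for which $u_i$ is constant and $\mu_i=0$ on $\Phi$. By Note \ref{note:W}(iii) we may assume that $u_i=v_i=0$ on $\Phi$ for these indices. Apply the Lifting Lemma \ref{lem:lift} with
\[
\pi:=\bigl(\delta,\ (u_i,v_i,\mu_i)_{i\in J^c}\bigr).
\]
Forgetting $\delta$, regard $K_R$ as a set of requests with index set $J^c$, and put $V(R):=W(K_R)$. The function $V$ is nondecreasing and at least $1$.

\medskip\noindent
{\bf Claim.} {\em There is a constant $\eta>0$ such that the following holds for large $L$. If $\omega:=2W(LP)$ and $R:=\eta L/\omega\ge1$, then $V(R)\le\omega$.}

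\medskip\noindent
Take $\eta\le\varepsilon$, a cover $N$ of $LP$ of mass at most $\omega$, a point $z\in K_R$, and the random point $q$. Consider an index $i\notin J^c$. If $\mu_i$ does not vanish identically on $\Phi$, then by (b) it does not serve $Lq$, since $\omega\lesssim L$. Otherwise $u_i$ is not constant on $\Phi$. At most $\omega$ integers $j$ have $N(i,j)\ge1$, and the range of $i$ has at most $R+2$ elements. So by (a) the index $i$ serves $Lq$ with probability at most $\omega(R+2)\kappa/L\le3\kappa\eta$.

If $\eta<1/(3\kappa n)$, then for some outcome $Lq$ is served by an index in $J^c$. This index serves $z$. So the restriction of $N$ to $J^c$ covers $K_R$, which proves the Claim.

\medskip
{\em Case 1: $J^c=\emptyset$.} Then $V=\infty$, and the Claim gives $W(LP)\asymp L$.

{\em Case 2: $J^c\ne\emptyset$ and $1\notin J^c$.} For $R\ge1$, put the value $1$ on the relevant multiples of $\fl R$ for the index $1$. This serves $Lq$ whenever $L\delta(q)\ge R$. A cover of $K_R$ serves the remaining requests. This gives the upper bound in
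\begin{equation}\label{eq:inf}
W(LP)\asymp\inf_{R\ge1}\bigl(L/R+V(R)\bigr).
\end{equation}
The Claim gives the lower bound if $\eta L/\omega\ge1$. Otherwise $\omega\gtrsim L$, and the lower bound follows by taking $R=1$.

By the induction hypothesis $V(R)\asymp e^{a_0R}R^{a_1}g(R)$, where $g(R)=(\log R)^{a_2}(\log\log R)^{a_3}\cdots$. Since $V\ge1$, we have $a_0\ge0$. If $a_0>0$, then (\ref{eq:inf}) is $\asymp L/\log L$. If $a_0=0$, then $a_1\ge0$, and we put
\[
R^*:=(L/g(L))^{1/(1+a_1)}.
\]
Since $\log R^*\asymp\log L$, we have $V(R^*)\asymp L/R^*$. As $V$ is nondecreasing, (\ref{eq:inf}) is $\asymp L/R^*$. Both results are logarithmic monomials in $s$ of the required depth.

{\em Case 3: $1\in J^c$.} On $K$ we have $|u_1|,|v_1|\lesssim v_1-u_1$. So for some constant $\lambda>1$ each interval $[u_1,v_1]$ contains $0$ or a number $\pm\lambda^j$ with $j\in\Z$. For $K_R$ these numbers have $O(\log R)$ different integer parts. Hence $V(R)\lesssim\log R$.

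If every $z\in K$ has an index with $\mu_i=0$ and $u_i\le0\le v_i$, then $N(i,0):=1$ defines a cover, and $V\asymp1$. Otherwise fix $z\in K_1$ without such an index. Consider the requests $tz$, where $t$ runs through the powers of a large constant that lie in $[\sqrt R,R]$. An index with $\mu_i(z)>0$ needs mass at least $e^{\mu_i(z)\sqrt R}$ to serve any of them. For every other index their ranges are pairwise disjoint when $R$ is large. Hence $V(R)\asymp\log R$.

Finally, $W(LP)\le V(L\max_P\delta)\lesssim\log L$. So the Claim applies with $R\ge\sqrt L$ and gives $V(\sqrt L)\le2W(LP)$. Therefore $W(LP)\asymp V(L)$, which is $\asymp1$ or $\asymp\log\log s$.
\end{proof}

\subsection{The General Case}

\begin{lemma}[Polyhedra]\label{lem:unb}
Let $P$ be a nonempty regular rational polyhedron with $n$ indices. Then either $W(LP)=\infty$ for all large $L$, or $W(LP)$ is $\asymp$ a logarithmic monomial in $s$ of depth at most $\max(n,2)$. The case and the monomial are computable.
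\end{lemma}
\begin{proof}
Cut $P$ so that each $u_i$ and each $v_i$ is nonnegative or nonpositive on it. Call an index {\em bounded} if $u_i,v_i,\mu_i$ are bounded on $P$. Call it {\em lost} if one of $u_i,-v_i,\mu_i$ is unbounded above.

Suppose that an index $i$ is neither bounded nor lost. Then it is fast, and $u_i\le R$ and $v_i\ge-R$ on $P$ for some positive integer $R$. Replace $u_i$ by $\max(u_i,-R)$ and $v_i$ by $\min(v_i,R)$. This does not change $W(LP)$. Indeed, the ranges only shrink, and the mass of $N(i,\cdot)$ outside $[\fl{-LR},\fl{LR}]$ can be moved to the nearer end of this interval. The result is a finite union of regular rational polyhedra, each with more bounded indices. Repeating these steps, we may assume that every index is bounded or lost.

For each lost index choose a recession direction of $P$ along which one of $u_i,-v_i,\mu_i$ increases. That function is nonnegative on $P$, so it does not decrease along any recession direction. Let $h$ be the sum of the chosen directions. All the chosen functions increase along $h$, while the coordinates of the bounded indices stay constant.

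A cover has finite support. So for $q\in P$ and large $t$ no lost index serves $L(q+th)$. A bounded index must serve it, and then this index also serves $Lq$. Hence deleting the lost indices does not change $W(LP)$. If no index remains, then $W(LP)=\infty$. Otherwise Lemma \ref{lem:mixed} applies.
\end{proof}

\begin{theorem}[Transversal Number]\label{thm:tau}
Let $\cS_s$ be a semialgebraic family of sets of steps in $\R^d$ with one real parameter. Then either $\tau(\cS_s)=\infty$ for all large $s$, or $1+\tau(\cS_s)$ is $\asymp$ a logarithmic monomial of depth at most $\max(d,2)$. The case and the monomial are computable.
\end{theorem}
\begin{proof}
A step with empty support exists either for all large $s$ or for no large $s$, and we can decide which. In the first case $\tau=\infty$.

In the second case choose the elements of the set $C$ of the Mobility Lemma \ref{lem:mob} as semialgebraic functions of $s$. For each $J$ and $c\in C^J$, the profiles of the $(c,m)$-mobile steps then form a semialgebraic family. Apply Lemma \ref{lem:log} to it.

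The map from $(\log y,\log\ell)$ to the request (\ref{eq:req}) is Lipschitz and positively homogeneous. It is linear on each cone on which the signs of all $\log y_i-\log\ell_i$ are fixed, and on such a cone each index is slow or fast. So $X(J,c)$ and $(\log s)P$ lie within a bounded distance of each other, for a computable finite union $P$ of regular rational polyhedra. The conclusion follows from the Cover Lemma \ref{lem:cover}, Note \ref{note:W} and Lemma \ref{lem:unb}.
\end{proof}

\section{Constraint Propagation}\label{sec:cp}

\subsection{The Running Time of a Chaotic Iteration}

\begin{theorem}[Running Time]\label{thm:main}
Consider a family of systems with $d$ coordinates and one parameter $s$.
\begin{enumerate}
\item[(i)] If the family is semialgebraic, then either $T(s)=\infty$ for all large $s$, or
\[
1+T(s)\asymp s^{a_0}(\log s)^{a_1}\cdots(\log_{(r)}s)^{a_r}
\]
with $r=\max(d,2)$ and rational $a_0,\ldots,a_r$.
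\item[(ii)] If it is a Presburger family, then there is a modulus such that the same alternative holds on each residue class of $s$.
\end{enumerate}
The modulus, the case that holds and the exponents are computable from the defining formulas. For every fixed $\Delta$, the same estimates hold for the number of steps that any iteration with delay $\Delta$ needs to reach the goal.
\end{theorem}
\begin{proof}
(i) Combine Theorems \ref{thm:trans} and \ref{thm:tau}.

(ii) The family $\cS_s$ of the Transversal Theorem \ref{thm:trans} is definable in Presburger arithmetic. By quantifier elimination it is a finite union of pieces of the following form. A piece fixes the support $J$ and the residues of $s,a,b$ modulo some integer, and it imposes a system of non-strict linear inequalities on $s,a,b$. We include in this system the conditions $b_i\ge a_i+1$ for $i\in J$ and $b_i=a_i$ for $i\notin J$.

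The set of $s$ for which a piece is nonempty is eventually periodic. Fix a residue class modulo a common period, and discard the pieces that are empty for large $s$ in this class. Let $\cS'_s\supseteq\cS_s$ consist of all real solutions of the inequalities of the remaining pieces. This is a semialgebraic family.

We use the following result of Cook, Gerards, Schrijver and Tardos \cite{CGST}. If $A$ is an integer matrix and $Az\le\beta$ has an integer solution, then every real solution is close to an integer solution, at a distance bounded in terms of $A$ alone. After substituting for the fixed residues, it shows that each step in $\cS'_s$ is within a constant distance $\lambda$ of a step in $\cS_s$ with the same support.

The intervals in the support of a step in $\cS'_s$ have length at least $1$. So if $Z$ is a transversal of $\cS_s$, then the integers within distance $\lambda+1$ of $Z$ form a transversal of $\cS'_s$. Hence $\tau(\cS_s)\asymp\tau(\cS'_s)$ on the residue class, and Theorem \ref{thm:tau} applies.

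The last statement follows from Note \ref{note:sched}.
\end{proof}

With several parameters we obtain an estimate that is exact up to one logarithmic factor.

\begin{theorem}[Uniform Bound]\label{thm:unif}
For a semialgebraic family of systems one can compute semialgebraic functions $U(p)\ge1$ and $\Lambda(p)\ge2$ such that, for all $p$ with $T(p)<\infty$,
\[
U(p)\lesssim1+T(p)\lesssim U(p)\log\Lambda(p).
\]
\end{theorem}
\begin{proof}
Let $\cS_p$ be as in Theorem \ref{thm:trans}. If $T(p)<\infty$, then no step has empty support, so the Cover Lemma \ref{lem:cover} applies. Call a pair $U\ge1$, $\Lambda\ge2$ {\em sufficient} for $p$ if, for some set $C$ as in the Mobility Lemma \ref{lem:mob}, every request in every $X(J,c)$ has an index with
\[
e^{\mu_i}\le U,\qquad e^{u_i}\le\Lambda,\qquad e^{v_i}\ge1/\Lambda .
\]
By (\ref{eq:req}) this is a semialgebraic condition. It is preserved when $U$ or $\Lambda$ increases.

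For a sufficient pair, putting the value $U$ on all $j$ with $|j|\le\log\Lambda+1$ gives covers. So $1+T\lesssim U\log\Lambda$. Conversely, there are covers of mass $\lesssim1+T$, and they have finite support. So some pair with $U\lesssim1+T$ is sufficient.

Let $U(p)$ be $1$ plus the infimum of the first components of the sufficient pairs. Let $\Lambda(p)$ be $1$ plus the infimum of the $\Lambda$ for which $(U(p),\Lambda)$ is sufficient.
\end{proof}

\subsection{Domain Reduction}

A {\em box} is a product of $n$ closed, possibly unbounded, real intervals. We code a nonempty box with bounds $l_i,h_i$ by the vector $(l_1,-h_1,\ldots,l_n,-h_n)$, and the empty box by $(\infty,\ldots,\infty)$. Let $D$ consist of all vectors above the code of the initial box. Each $x\in D$ determines a box $B(x)$, possibly empty, whose code is at least $x$.

Suppose that $g$ maps every box to a sub-box and is monotonic with respect to inclusion, as the monotonic domain reduction functions of \cite{Apt} are. Then the function that sends $x$ to the code of $g(B(x))$ is monotonic and inflationary on $D$. We call $g$ semialgebraic if this function is.

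\begin{example}\label{exa:hull}
For a constraint $Q\subseteq\R^n$, let $g(B)$ be the smallest box that contains $Q\cap B$. This is the narrowing function of Benhamou and Older \cite{BO}, with exact bounds in place of floating point ones. If $Q$ is a Boolean combination of polynomial inequalities, then $g$ is semialgebraic. \qed
\end{example}

\begin{corollary}[Domain Reduction]
Fix finitely many monotonic semialgebraic domain reduction functions and an initial box, all depending semialgebraically on parameters.
\begin{enumerate}
\item[(i)] The set of parameter values for which propagation terminates is semialgebraic, and so is the set for which it reaches the empty box. The limits of the bounds are semialgebraic functions of the parameters. All of these can be computed.
\item[(ii)] With one parameter $s$, the alternative of Theorem \ref{thm:main}(i) holds, with computable exponents, for the number of rounds needed to terminate, to reach the empty box, or to bring a given bound with a finite limit within $1/s$ of that limit.
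\end{enumerate}
\end{corollary}
\begin{proof}
Item (i) is the Termination Theorem \ref{thm:term}. The three goals in (ii) are upward closed and semialgebraic, the last one by (i).
\end{proof}

In particular, for two such sets of functions we can decide whether the running time of one is $O(\cdot)$ of that of the other. This applies to the passage from $g$ to the limit $g^*$ of its iterates, whose effect on efficiency is discussed in \cite[Section 4.2]{Apt}. Indeed, by (i) the function $g^*$ is semialgebraic whenever $g$ is.

\begin{example}
Consider linear equalities and inequalities over finite integer intervals, with the usual rules that tighten and round the bounds; for equalities see \cite[Section 3.2]{Apt}. Let the coefficients be fixed, and let the right-hand sides and the initial bounds be integer affine functions of $s$. Use the above coding, with $\infty$ replaced by an integer just beyond the initial bounds. This is a Presburger family, so Theorem \ref{thm:main}(ii) gives its running time up to a constant factor. \qed
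\end{example}

\begin{example}\label{exa:rates}
Let $\phi$ be a polynomial map with nonnegative coefficients such that $\phi(x)\ge x$ on $[1,\infty)^d$. Take variables $\xi_i,\eta_i$ with domain $[1,\infty)$, the constraints $\xi_i\ge\phi_i(\eta)$ and $\eta_i\ge\xi_i$, and the functions of Example \ref{exa:hull}. The upper bounds stay infinite, and every two rounds apply $\phi$ once to the lower bounds. Let the goal be that the last lower bound reaches $s$.
\begin{itemize}
\item For $\phi(x)=(2x_1,x_1x_2)$, the last coordinate after $n$ applications is $2^{n(n-1)/2}$. So $T\asymp\sqrt{\log s}$.
\item For $\phi(x)=(x_1+1,x_1x_2)$ it is $n!$. So $T\asymp\log s/\log\log s$.
\item For $\phi_i(x)=x_i(1+x_{i-1}/s)$, with $x_0:=1$, we have $T\asymp s\log_{(d)}s$.
\end{itemize}
To verify the last item, note that $x_1\le\cdots\le x_d<s$ until the goal is reached. So one application increases $\log x_i$ by an amount between $x_{i-1}/(2s)$ and $x_{i-1}/s$. After $\theta s$ applications we have $\log x_i\le\theta x_{i-1}$, so $x_d$ is at most the $d$-fold exponential of $d\theta$. On the other hand $x_1\ge e^{\theta/2}$, and each further $\lceil2s\rceil$ applications raise the next coordinate above the exponential of the previous one, unless the goal is reached first.

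The last map, viewed as a system with $d$ coordinates, attains depth $d$. The map $x\mapsto x^2$ on $[2,\infty)$ attains depth $2$ with one coordinate. So the bound $\max(d,2)$ in Theorem \ref{thm:main}(i) is sharp. \qed
\end{example}

\section{Concluding Remarks}\label{sec:concl}

\subsection{Related Work}

The framework is that of Apt \cite{Apt}, and Note \ref{note:sched} is a quantitative reading of the proof of his Chaotic Iteration Theorem. Davis \cite{Dav} analysed termination and running time of interval propagation for several classes of constraints. Lhomme, Gotlieb and Rueher \cite{LGR} proposed ways to detect and shorten slow convergence at run time.

Belotti, Cafieri, Lee and Liberti \cite{BCLL} compute the limit for linear real constraints by linear programming. Bordeaux, Katsirelos, Narodytska and Vardi \cite{BKNV} proved that the corresponding problem for linear integer constraints is NP-complete. For finite domains, Berkholz and Verbitsky \cite{BV} determined the worst-case speed of arc consistency. These results concern the limit, or the worst case over a class of instances. We know of no earlier method that finds the order of growth for an arbitrary given semialgebraic system.

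Computable asymptotic bounds that are exact up to a constant factor are known for some discrete models of programs. Colcombet, Daviaud and Zuleger \cite{CDZ} obtained $\Theta(N^\alpha)$ with rational $\alpha$ for terminating size-change abstractions. Zuleger \cite{Zul} determined the polynomial bounds of vector addition systems with states. For nonlinear monotonic maps, convergence has been studied under additional assumptions. Bewley and Kohlberg \cite{BK} and Bolte, Gaubert and Vigeral \cite{BGV} use real closed fields and definability for the nonexpansive operators of stochastic games. Esparza, Kiefer and Luttenberger \cite{EKL} treat polynomials with positive coefficients.

Several of our tools are borrowed. The proof of the Termination Theorem \ref{thm:term} combines two known ideas: defining a least invariant by quantifier elimination, as Monniaux \cite{Mon} does, and representing limits by ideals, as Finkel and Goubault-Larrecq \cite{FG} do. Our steps are the $d$-intervals of combinatorial geometry, whose transversals were studied by Tardos \cite{Tar} and Kaiser \cite{Kai}; their theorems are not used here. The passage from semialgebraic sets to polyhedra in Lemma \ref{lem:log} comes from real tropical geometry \cite{Ale,AGS}. The Mobility Lemma \ref{lem:mob} is what allows this passage to preserve the transversal number.

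\subsection{Monotonicity}

Monotonicity cannot be dropped. Given a two-counter machine, store each counter and the instruction number as the difference of two variables that are only ever increased, and add a clock. Let the function carry out one instruction, and let it be the identity on halting configurations and on points that code no configuration. It is inflationary and piecewise affine, and its iteration stabilizes iff the machine halts.

\subsection{Assessment and Future Work}

For a fixed semialgebraic or Presburger system with one parameter, we have determined the running time of propagation up to a constant factor. The constants depend on the system. The procedure that finds the exponents uses unbounded searches, and we have not estimated its complexity.

With several parameters, Theorem \ref{thm:unif} leaves a logarithmic gap. No semialgebraic estimate can close it, by Example \ref{exa:rates}, but an estimate that involves logarithms might. Finally, our results do not cover floating point rounding, nonlinear integer constraints, or problems that mix real and integer variables.

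\end{document}
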